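# Kernelised Contextual Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelised contextual bandits whose contexts may react to past rewards. The $\tilde O(\sqrt{T\gamma_T})$ analysis of SupKernelUCB, where $\gamma_T$ is the information gain, does not cover this case, and for unrestricted contexts the rate is known to be false. We determine the cost of adaptivity when the learner may recommend one action while sampling another. If the contexts come from a set of size $M$, our algorithm estimates the rewards of all actions simultaneously with cumulative error $\tilde O(\sqrt{T\gamma_T\ln M})$, for every kernel. Its recommendations therefore have regret $\tilde O(\sqrt{T\gamma_T})$ for every Hölder kernel on a cube. We prove that the factor $\sqrt{\ln M}$ is necessary, and that $M$ cannot be replaced by the number of distinct feature vectors. When the sampled action must also be the recommended one, the lower bounds remain valid, but our upper bound has an additional term of order $T^{2/3}$.

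## 1 Introduction

The contexts that a learner meets often depend on what happened earlier. A user who clicked on an advertisement moves to a different page, and an operator who saw a poor result changes the conditions of the next experiment. Valko, Korda, Munos, Flaounas, and Cristianini (2013) showed that a kernel reduces the cost of learning about a very large set of actions to $\tilde O(\sqrt{T\tilde d})$, where $\tilde d$ is an effective dimension. Their proof needs the contexts to be independent of the reward noise. Without this independence, the standard bound is linear in the effective dimension.

Some loss is unavoidable. For the linear kernel in $\mathbb R^d$ with $d$ actions, Jin (2026) proved that adaptive contexts raise the minimax regret from $\sqrt{dT}$ to $d^{3/4}\sqrt T$. However, that adversary builds each context from about $d^2$ freshly chosen real numbers. In the usual applications of kernels, a context is a point of a low-dimensional space or an entry in a catalogue (Krause & Ong, 2011). It is natural to ask whether the square-root rate survives there. Sharper confidence intervals for ridge regression cannot settle this, because their inflation under adaptive sampling is necessary even on a two-dimensional domain (Lattimore, 2023; Hu & Simchi-Levi, 2026).

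Our main contribution answers the question for a learner that recommends one action and samples another. The price of adaptivity is the square root of the number of bits needed to name *one context* (Table 1). This holds although the adversary knows the reward function, sees every reward, and chooses a new context in every round.

The proof rests on one observation. When every context explores many directions at once, the inverse of the covariance matrix is an *average* of matrices that each depend on only a few contexts. An adversary can hardly bias such an estimator. When contexts explore few directions, the estimator can be biased often, but each error is cheap to detect. The two effects balance at every scale.

Section 2 describes the model and related work. Section 3 derives the algorithm, KernelSketch. Section 4 analyses it and proves the lower bounds.

| **Contexts** | **Regret of recommendations** |
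|---|---|
| fixed in advance | $\sqrt{dT}$ (Auer, 2002; Chu et al., 2011) |
| adaptive, $M$ contexts, $\ln M\le\sqrt d$ | $\sqrt{dT\ln M}$ (**Theorems 1 and 2**) |
| adaptive, $d^3$ possible feature vectors | at least $d^{2/3}\sqrt T$ (**Theorem 3**) |
| adaptive, unrestricted | $d^{3/4}\sqrt T$ (Jin, 2026, and Theorem 2) |

Table 1: Minimax rates, up to logarithms of $d$ and $T$, for the linear kernel with $\Theta(d)$ actions and $T\ge d^2$

## 2 Background

### 2.1 Basic Model

Let $\mathcal C$ be a set of contexts and $[N]=\{1,\dots,N\}$ the set of actions. A kernel on $\mathcal C\times[N]$ has a feature map $\phi$ into a Hilbert space $\mathcal H$, with $\|\phi\|\le1$. The mean reward is $f(c,a)=\phi(c,a)^\intercal\theta^*$, where $\|\theta^*\|\le1$. When $\mathcal C$ is finite we take $\mathcal H$ to be the span of the features.

In each of $T\ge2$ rounds, an adversary chooses $c_t\in\mathcal C$ using $\theta^*$, its own randomness and the whole past. The learner announces estimates $\hat f_t\in\mathbb R^N$, recommends an action $\hat a_t$, and samples an action $a_t$. It observes only $r_t$, which equals $f(c_t,a_t)$ plus conditionally centred, $1$-sub-Gaussian noise. We write $\mathbb E_t$ for expectation given everything up to and including $c_t$.

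The *estimation error* and the *recommendation regret* are
$$\mathrm{Err}(T):=\sum_{t=1}^T\max_a|\hat f_t(a)-f(c_t,a)|,\qquad \hat R(T):=\sum_{t=1}^T\Big(\max_af(c_t,a)-f(c_t,\hat a_t)\Big).$$
If $\hat a_t$ maximises $\hat f_t$, then $\hat R(T)\le2\,\mathrm{Err}(T)$. Separating $\hat a_t$ from $a_t$ is the decoupled protocol of Avner, Mannor, and Shamir (2012). The *ordinary regret* $R(T)$ has $a_t$ in place of $\hat a_t$. Minimax lower bounds for $\hat R$ also apply to $R$.

### 2.2 Information Gain

We measure the size of the kernel by
$$\gamma=\gamma_T:=\max\Big\{1,\ \sup\ \ln\det\Big(I+\sum_xn_x\phi(x)\phi(x)^\intercal\Big)\Big\}\le T,$$
where the supremum is over finitely supported weights $n_x\ge0$ on $\mathcal C\times[N]$ with sum at most $T$. Up to a constant factor this is the information gain of Srinivas et al. (2010). It is $O(\tilde d\ln T)$, where $\tilde d$ is the largest effective dimension of $T$ points in the sense of Valko et al. (2013), with regulariser $1$. The notation $\tilde O$ hides powers of $\ln(NT)$ only.

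### 2.3 Related Work

SupKernelUCB follows Auer (2002) and Chu et al. (2011), and requires contexts that are independent of the noise. For a fixed action set its rate is nearly optimal for every non-constant continuous kernel (Ma & Scarlett, 2026). For adaptive contexts, optimistic algorithms give $\tilde O(\gamma\sqrt T)$ (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017), and reduction to regression gives $\tilde O(\sqrt{N\gamma T})$ (Foster & Rakhlin, 2020). Vakili, Scarlett, and Javidi (2021) asked for online confidence intervals that would give $\tilde O(\sqrt{\gamma T})$. Our estimates attain that accuracy but carry no certificate, so they do not conflict with the negative answers cited above.

The closest work is Jin (2026). From it we take the idea of treating short lists of "repairs" to a ridge estimate as experts. We also take the use of Gaussian messages, sent in phases, in lower bounds. Jin's bound on the number of repairs is proportional to the dimension. Our main step, Lemma 4, divides this bound by the number of directions that one context explores.

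Several other tools are known. Our sketch is online row sampling (Cohen, Musco, & Pachocki, 2016) applied to whole contexts. Randomised Neumann series appear in Agarwal, Bullins, and Hazan (2017) and Neu and Olkhovskaya (2020). Regularised optimal designs are used by Camilleri et al. (2021). The union bound over short descriptions is a compression argument (Littlestone & Warmuth, 1986). Our aggregation rule combines defensive forecasting (Vovk et al., 2005) with truncation in the style of Catoni (2012).

## 3 Kernelised Sketches

In this section we derive KernelSketch for $|\mathcal C|\le M$. Put
$$L:=\lceil\ln(4NT^2)\rceil\ge3,\qquad J:=\lceil\log_2\gamma\rceil+1,\qquad\kappa:=2(J+1)\le4L.$$
The algorithm has *bands* $j=0,\dots,J$ with capacities $m_j:=2^{j-1}$. Thus $m_j\le\gamma$ for $j<J$, and $m_J\ge\gamma$. We describe one band and drop indices whenever possible.

**Splitting a context.** The band holds a matrix $\bar V\succeq I$, its *sketch*. Write $x_a=\phi(c_t,a)$. For $n>0$, let the distribution $\pi$ on $[N]$ maximise $\ln\det U$, where
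$$S:=\sum_a\pi(a)x_ax_a^\intercal,\qquad U:=\bar V+nS,\qquad\sigma^2:=\operatorname{tr}(U^{-1}S)\le1.$$
By strict concavity the optimal $S$ is unique, and hence continuous in $n$. We take the smallest $n\le T$ with $n\sigma^2=m$, or $n=T$ if there is none, and the lexicographically first optimal $\pi$. First-order optimality and the choice of $n$ give
$$x_a^\intercal U^{-1}x_a\le\sigma^2\ \text{ for all }a,\qquad n\sigma^2\le m,\qquad\frac1n\le\frac{\sigma^2}m+\frac1T.\tag1$$

Let $W:=\bar VU^{-1}S$. In coordinates where $\bar V=I$, this is $S(I+nS)^{-1}$. It is therefore symmetric, and
$$0\preceq W\preceq S\preceq I,\quad W\preceq\bar V/n,\quad\operatorname{tr}(\bar V^{-1}W)=\sigma^2,\quad\bar VU^{-1}SU^{-1}\bar V\preceq W.\tag2$$

We split $x_a$ into $z_a:=\bar VU^{-1}x_a$, to be predicted from the past, and $x_a-z_a=nSU^{-1}x_a$, which can be measured now. Two bands are special.

- In band $0$ we set $z_a:=x_a$. Here $n\sigma^2\le1/2$ implies $U\preceq2\bar V$.
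- In band $J$ we always use $\bar V=I$ and $n=T$. Here $T\sigma^2\le\ln\det U\le\gamma\le m_J$.

By (1),
$$\|z_a\|_{\bar V^{-1}}^2\le2\sigma^2\ \text{ in every band},\qquad|z_a^\intercal\theta^*|\le\sqrt{\gamma/T}\ \text{ in band }J.\tag3$$

**Sampling.** The learner draws a band $j_t$ uniformly, and then draws $a_t$ from that band's $\pi$. Band $j$ forms
$$y:=(J+1)\mathbf 1\{j_t=j\}r_t,\qquad b:=\bar VU^{-1}x_{a_t}y,\qquad\hat d(a):=n\,x_a^\intercal U^{-1}x_{a_t}y,$$
except that $\hat d:=0$ in band $0$. We have $\mathbb E_t[x_{a_t}y]=S\theta^*$ and $\mathbb E_t[x_{a_t}x_{a_t}^\intercal y^2]\preceq\kappa S$. Hence (1) and (2) give
$$\mathbb E_tb=W\theta^*,\quad\mathbb E_tbb^\intercal\preceq\kappa W,\quad\mathbb E_t\hat d(a)=(x_a-z_a)^\intercal\theta^*,\quad\mathbb E_t\hat d(a)^2\le\kappa m.\tag4$$

**Sketching.** In each band $j<J$ we start from $V_1=\bar V_1=I$. In round $t$ we toss a coin $\chi_t\in\{0,1\}$ with mean $p_t:=\min\{1,32L/n_t\}$ and set
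$$V_{t+1}:=V_t+W_t,\qquad\bar V_{t+1}:=\bar V_t+\chi_tW_t/p_t.$$
By (2),
$$W_t/p_t\preceq\bar V_t/(32L)\quad\text{whenever }p_t<1.\tag5$$
The quantities $W_t,p_t,\sigma_t$ and $z_{a,t}$ are deterministic functions of $(\bar V_t,c_t)$. Consequently, the pairs $(t,c_t)$ with $\chi_t=1$ determine the whole sequence of sketches.

**Inverting.** Ridge regression uses $V_t^{-1}$, which depends on every past context. We approximate it by an average. Let $\omega=(\omega_{i,s})$ be independent uniform variables on $[0,1]$, used only as variables of integration. For $1\le i<L$ define
$$V_t^{[i]}:=I+\sum_{s<t}\mathbf 1\{\omega_{i,s}<p_s\}\frac{W_s}{p_s},\qquad E_t^{[i]}:=I-\tfrac12\bar V_t^{-1}V_t^{[i]},$$
and, reading the empty product as $I$,
$$H_t:=\tfrac12\sum_{i=0}^{L-1}E_t^{[i]}\cdots E_t^{[1]}\bar V_t^{-1},\qquad\hat\mu_{a,t}:=\big(\mathbb E_\omega H_tz_{a,t}\big)^\intercal\sum_{s<t}b_s.$$

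**Repairing.** Let $Q_0:=I$ and $Q_s:=b_sb_s^\intercal+\kappa W_s$. On sequences $u=(u_0,\dots,u_{T-1})$ of $\omega$-dependent vectors, define the semi-inner product
$$\langle u,v\rangle_Q:=\mathbb E_\omega\sum_su_s^\intercal Q_sv_s.$$
Put $\tau:=32L^2$ and $\alpha^2:=2\ln\big(2(L+2N)TM\big)$. Let $w^{a,t}$ be the sequence
$$w^{a,t}_s:=\mathbf 1\{s<t\}\,H_tz_{a,t}/(\tau\sigma_t),$$
taken to be zero if $\sigma_t=0$.

An *expert* is a list of at most $K:=\lceil216L^2\gamma/m\rceil$ repairs $(t_i,a_i,\varepsilon_i)\in[T]\times[N]\times\{\pm1\}$. It predicts $z_{a,t}^\intercal\theta^*$ by
$$\hat\mu_{a,t}-2\tau\sigma_t\langle u,w^{a,t}\rangle_Q,\qquad u:=\alpha\sum_{i:\,t_i\le t}\varepsilon_iw^{a_i,t_i}.\tag6$$
This prediction is known once $c_t$ is revealed. The set $\mathcal E_j$ of experts of band $j<J$ satisfies $\ln|\mathcal E_j|\le KL$. The set $\mathcal E_J$ contains a single expert, which predicts zero.

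**Aggregating.** Let $h^{(j)}_t(a):=(z_{a,t}^{(j)}-z_{a,t}^{(j+1)})^\intercal\theta^*$. Then
$$f(c_t,a)=\sum_{j<J}h_t^{(j)}(a)+z_{a,t}^{(J)\intercal}\theta^*.\tag7$$
By (4), $\hat d^{(j+1)}-\hat d^{(j)}$ is an unbiased estimate of $h_t^{(j)}$ whose coordinates have second moments at most $\nu_j:=6\kappa m_j$. We learn each $h^{(j)}$ with a separate copy of Algorithm 2.

---

**Algorithm 1** KernelSketch

**Input:** the kernel, $T$, $N$, $M$, $\gamma$

For each $j<J$, start Median with experts $\mathcal E_j\times\mathcal E_{j+1}$ and $\nu=\nu_j$.

**for** $t=1$ **to** $T$:

1. Observe $c_t$ and split it in every band.
2. In copy $j$, let the pair $(e,e')$ predict the prediction of $e$ minus that of $e'$. Call the output $g_t^{(j)}$.
3. Announce $\hat f_t=\sum_{j<J}g_t^{(j)}$ and recommend a maximiser.
4. Draw $j_t$ and $a_t$, and observe $r_t$.
5. Pass $\hat d^{(j+1)}-\hat d^{(j)}$ to copy $j$, and update the sketches.

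---

**Algorithm 2** Median

**Input:** experts $\mathcal E$ and a bound $\nu$

Set all weights $q_e=1$, and $\eta=\sqrt{\ln|\mathcal E|/(4\nu T)}$. Let $\psi$ denote clipping to $[-1,1]$.

**for** $t=1$ **to** $T$:

1. Clip each prediction $h_t^e$ to the cube $[-\sqrt\nu,\sqrt\nu]^N$.
2. Output a point $g_t$ of the cube minimising $\sum_eq_e\|h_t^e-g_t\|_\infty$.
3. Choose $\beta^e$ with $\|\beta^e\|_1\le1$, $\ \beta^{e\intercal}(h_t^e-g_t)=\|h^e_t-g_t\|_\infty$, and $\sum_eq_e\beta^e=0$.
4. Receive $\hat h_t$, and multiply each $q_e$ by $\exp\psi\big(\eta\,\beta^{e\intercal}(\hat h_t-g_t)\big)$.

---

Clipping to the cube does not increase distances, so $g_t$ is also a minimiser over $\mathbb R^N$. The $\beta^e$ therefore exist by the subgradient optimality condition.

All vectors lie in the span of the features seen so far, so kernel evaluations suffice. The algorithm enumerates the experts and does not run in polynomial time.

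## 4 Analysis

**Theorem 1** *There is an absolute constant $C$ such that, for every kernel, every context set with $|\mathcal C|\le M$ and every adaptive adversary, KernelSketch satisfies*
$$\mathbb E\hat R(T)\le2\,\mathbb E\,\mathrm{Err}(T)\le CL^3\sqrt{T\gamma_T(L+\ln M)}.$$

**Remark 1** *The algorithm needs $M$ but not the set $\mathcal C$. Contexts fixed in advance are the special case $M=T$.*

**Corollary 1** *The bound $\mathbb E\hat R(T)=\tilde O(\sqrt{T\gamma_T})$ is attainable against adaptive adversaries in each of the following cases.*

*(a) Contexts and actions range over cubes of fixed dimension, and $\phi$ is Hölder continuous.*

*(b) There are $N$ actions, $\mathcal C$ is arbitrary, and the conditional law of each $c_t$ has density at most $B$ with respect to a fixed unknown probability measure. Here the bound has an additional factor $\sqrt{\ln(eB)}$.*

**Corollary 2** *In the setting of Theorem 1, let $G\le2$ be a known bound on $f(c,a)-f(c,a')$, and put $\Gamma=\gamma_T\ln(eM)$. There is a learner whose ordinary regret satisfies*
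$$\mathbb ER(T)=\tilde O\big(\sqrt{T\Gamma}+(G\Gamma)^{1/3}T^{2/3}\big).$$

**Remark 2** *The second term is absorbed by the first when $G\le\sqrt{\Gamma/T}$. We have not removed it in general. The usual method samples only actions that appear nearly optimal. That set depends on the data, so it is no longer described by the name of the context, and the proof of Lemma 4 fails.*

Fix a band $j<J$. The first step of the analysis shows that the sketch tracks $V_t$. Since the adversary can react to the sketch, we need a matrix inequality that allows a random normalisation.

**Lemma 1** *Let $D_t$ be symmetric operators, determined by the end of round $t$ and supported on the span of the features of $c_1,\dots,c_t$. Suppose that $\mathbb E_tD_t=0$, $D_t\preceq V_t$ and $\mathbb E_t[D_tV_t^{-1}D_t]\preceq vW_t$, where $v\ge0$. Then with probability at least $1-1/T$,*
$$\sum_{s<t}D_s\preceq(v+L)V_t\quad\text{for all }t\le T+1.$$

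**Proof.** Applying Gram–Schmidt to the features in order of appearance, we regard all operators as $NT\times NT$ matrices. Put
$$A_t:=V_t^{-1/2}\Big(\sum_{s<t}D_s-vV_t\Big)V_t^{-1/2},\qquad B_t:=A_t+V_t^{-1/2}(D_t-vW_t)V_t^{-1/2}.$$
For fixed symmetric $A$ and random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\ln\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). If $X\preceq I$ is centred, then $e^X\preceq I+X+X^2$, so $\ln\mathbb Ee^X\preceq\mathbb EX^2$. It follows that $\mathbb E_t\operatorname{tr}e^{B_t}\le\operatorname{tr}e^{A_t}$.

Next, $A_{t+1}=PB_tP^\intercal$, where $P=V_{t+1}^{-1/2}V_t^{1/2}$ is an invertible contraction. By Ostrowski's theorem on congruences, the ordered eigenvalues satisfy $\lambda_i(A_{t+1})=\vartheta_i\lambda_i(B_t)$ with $0<\vartheta_i\le1$. If $B_t$ is invertible, then $\prod_i\vartheta_i=(\det P)^2$. For every real $x$,
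$$e^{\vartheta x}-e^x=\int_\vartheta^1(-x)e^{ux}\,du\le\int_\vartheta^1\frac{du}u=\ln\frac1\vartheta.$$
Therefore
$$\operatorname{tr}e^{A_{t+1}}\le\operatorname{tr}e^{B_t}+\ln\det V_{t+1}-\ln\det V_t.$$
By continuity this also holds for singular $B_t$.

So $\operatorname{tr}e^{A_t}+\gamma-\ln\det V_t$ is a nonnegative supermartingale with initial value at most $2NT$. By Ville's inequality it stays below $e^L$ with probability at least $1-1/T$. On that event $A_t\preceq LI$ for all $t$. ∎

**Lemma 2** *With probability at least $1-5/T$, the following hold for all $t$:*
$$\tfrac12V_t\preceq\bar V_t\preceq\tfrac32V_t,\qquad\sum_{s=0}^{t-1}Q_s\preceq128L^4\bar V_t,\tag8$$
$$\sum_{s\le T}\sigma_s^2\le4\gamma,\qquad\sum_{s\le T}p_s\le\frac{160L\gamma}m,\qquad\sum_{s\le T}\chi_s\le2\sum_{s\le T}p_s+L.\tag9$$

**Proof.** Let $D_t=\pm4L(\chi_t/p_t-1)W_t$ if $\bar V_t\preceq2V_t$, and $D_t=0$ otherwise. Note that $0\preceq X\preceq cV$ implies $XV^{-1}X\preceq cX$. Thus by (5), Lemma 1 applies with $v=L$ for either sign. On the two resulting events, induction on $t$ gives $\pm4L(\bar V_t-V_t)\preceq2LV_t$. This is the first claim.

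With probability at least $1-1/T$, every $r_t^2$ is at most $5L$. Then (1) gives $b_tb_t^\intercal\preceq y_t^2\bar V_t\preceq30L^3V_t$. Let $X_t$ equal $b_tb_t^\intercal/(30L^3)$ when this is at most $V_t$, and zero otherwise. By (4),
$$\mathbb E_t[X_tV_t^{-1}X_t]\preceq\mathbb E_tX_t\preceq W_t.$$
Lemma 1, applied to $X_t-\mathbb E_tX_t$ with $v=1$, gives $\sum_{s<t}X_s\preceq(2+L)V_t$. Hence $\sum_{s<t}Q_s\preceq(60L^4+\kappa)V_t$, which completes (8).

Since $W_t\preceq I\preceq V_t$, (2) and (8) give
$$\sigma_t^2\le2\operatorname{tr}(V_t^{-1}W_t)\le4(\ln\det V_{t+1}-\ln\det V_t).$$
This sums to at most $4\gamma$. By (1) and $m\le\gamma$, we then have $\sum_t1/n_t\le5\gamma/m$, which bounds $\sum_tp_t$. The last claim follows from $\mathbb E_te^{\chi_t-2p_t}\le1$ and Markov's inequality. ∎

The second step shows that randomising the inverse increases its norm by only a constant factor. Define
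$$\zeta_0:=-\theta^*,\qquad\zeta_s:=b_s-W_s\theta^*,\qquad\ell(u):=\mathbb E_\omega\sum_su_s^\intercal\zeta_s.$$

**Lemma 3** *If (8) holds, then for all $a$ and $t$,*
$$\|w^{a,t}\|_Q\le1,\qquad\big|\hat\mu_{a,t}-z_{a,t}^\intercal\theta^*-\tau\sigma_t\ell(w^{a,t})\big|\le\sigma_t.$$

**Proof.** We drop $a$ and $t$. The $E^{[i]}$ are independent under $\mathbb E_\omega$, with mean $E=I-\frac12\bar V^{-1}V$. This operator is self-adjoint for both the $V$ and the $\bar V$ inner product. By (8) its spectrum lies in $[0,2/3]$. For fixed $v$, (5) and $\bar V_s\preceq\bar V$ give
$$\mathbb E_\omega\|E^{[i]}v\|_{\bar V}^2\le\tfrac49\|v\|_{\bar V}^2+\tfrac14\sum_{s<t}\frac{1-p_s}{p_s}\,v^\intercal W_s\bar V^{-1}W_sv\le\Big(\frac49+\frac1{64L}\Big)\|v\|_{\bar V}^2\le\tfrac12\|v\|_{\bar V}^2.$$
By independence and Minkowski's inequality,
$$\big(\mathbb E_\omega\|Hz\|_{\bar V}^2\big)^{1/2}\le\tfrac12\sum_{i\ge0}2^{-i/2}\|z\|_{\bar V^{-1}}\le2\|z\|_{\bar V^{-1}}.$$
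With (3) and (8), this gives $\|w\|_Q^2\le128L^4\cdot8\sigma^2/(\tau\sigma)^2=1$.

Summing the geometric series gives $\mathbb E_\omega H=(I-E^L)V^{-1}$. Also $\sum_{s<t}b_s=V\theta^*+\sum_{s=0}^{t-1}\zeta_s$. The second quantity in the lemma therefore equals
$$|(E^LV^{-1}z)^\intercal V\theta^*|\le(2/3)^L\|z\|_{V^{-1}}\|\theta^*\|_V\le(2/3)^L\sqrt{3T}\,\sigma\le\sigma.\qquad∎$$

The third step is the only one that uses the number of contexts.

**Lemma 4** *With probability at least $1-6/T$, the conclusions of Lemma 2 hold, and some expert in $\mathcal E_j$ predicts $z_{a,t}^\intercal\theta^*$ to within $(2\tau\alpha+1)\sigma_t$ for all $a$ and $t$.*

**Proof.** For a sequence of vectors $v=(v_s)$, put
$$F(v):=\sum_s\big(v_s^\intercal\zeta_s-v_s^\intercal Q_sv_s\big).$$

*Fixed sequences.* Suppose that $v$ is deterministic, and let $X=v_s^\intercal\zeta_s$ with $s\ge1$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and (4) give
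$$\mathbb E_se^{X-X^2/2}\le\exp\big(\tfrac\kappa2v_s^\intercal W_sv_s\big).$$
Moreover $X^2/2\le(v_s^\intercal b_s)^2+v_s^\intercal W_sv_s$, because $\theta^{*\intercal}W_s\theta^*\le1$. Hence $\mathbb E_s\exp(X-v_s^\intercal Q_sv_s)\le1$. The term $s=0$ is at most $1/4$, so $\mathbb Ee^{F(v)}\le e^{1/4}$.

*Descriptions.* Call a *description* any finite string of symbols (label, time, context). The label is either a number in $\{0,\dots,L-1\}$ or a pair in $[N]\times\{\pm1\}$. There are at most $A=(L+2N)TM$ symbols, and $\alpha^2=2\ln(2A)$. We decode a description $D$ into a deterministic sequence $v(D)$ in three stages.

1. The symbols labelled $0$ list the rounds with $\chi_t=1$. They determine every sketch $\bar V_t$, and hence $W,p,\sigma$ and $z_a$ for every pair (time, context).
2. The symbols labelled $i\ge1$ list the rounds with $\omega_{i,s}<p_s$. They determine every $V_t^{[i]}$, and hence every $H_t$.
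3. The remaining symbols list repairs together with their contexts. They determine the sequence $u$ in (6), which we call $v(D)$.

Strings that cannot be decoded give $v(D)=0$. We have $\sum_D(2A)^{-|D|}\le2$ and $2e^{1/4}T\le2A$. So by Markov's inequality, with probability at least $1-1/T$,
$$F(v(D))\le(|D|+1)\alpha^2/2\quad\text{for all }D.\tag{10}$$

Assume (8), (9) and (10), and let $u$ arise from any $k$ repairs. For each $\omega$, the sequence $u(\omega)$ equals $v(D(\omega))$ for a description $D(\omega)$. By (9), these descriptions satisfy
$$\mathbb E_\omega|D(\omega)|+1\le k+\sum_s\chi_s+(L-1)\sum_sp_s+1\le k+K.$$
Averaging (10) over $\omega$ gives
$$\ell(u)-\|u\|_Q^2\le(k+K)\alpha^2/2.\tag{11}$$

*The good expert.* Start with $u=0$ and go through the rounds in order. In round $t$, as long as some action $a$ has
$$|\ell(w^{a,t})-2\langle u,w^{a,t}\rangle_Q|>2\alpha,$$
append the repair $(t,a,\varepsilon)$, where $\varepsilon$ is the sign of this difference. Since $\|w^{a,t}\|_Q\le1$, each repair increases $\ell(u)-\|u\|_Q^2$ by at least $\alpha^2$.

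After $k$ repairs, (11) gives $k\le(k+K)/2$. So there are at most $K$ repairs, and the list is an expert. By construction and Lemma 3, its prediction (6) has error at most $2\alpha\tau\sigma_t+\sigma_t$. ∎

The fourth step shows that Median competes with the best expert in the supremum norm.

**Lemma 5** *Suppose that $h_t\in\mathbb R^N$ and the predictions $h_t^e$ are determined once $c_t$ is chosen. If $\mathbb E_t\hat h_t=h_t$ and $\mathbb E_t\hat h_t(a)^2\le\nu$ for all $a$, then the clipped predictions satisfy*
$$\mathbb E\sum_t\|g_t-h_t\|_\infty\le8\sqrt{\nu T\ln|\mathcal E|}+2\,\mathbb E\min_e\sum_t\|h_t^e-h_t\|_\infty.$$

**Proof.** Put $G_t^e=\beta^{e\intercal}(h_t-g_t)$ and $\hat G_t^e=\beta^{e\intercal}(\hat h_t-g_t)$. Then $\sum_eq_eG_t^e=0$, and $\mathbb E_t(\hat G_t^e)^2\le4\nu$ by Minkowski's inequality. Since $e^{\pm\psi(x)}\le1\pm x+x^2$,
$$\mathbb E_t\sum_eq_ee^{\psi(\eta\hat G_t^e)}\le e^{4\nu\eta^2}\sum_eq_e,\qquad\mathbb E_te^{\eta G_t^e-\psi(\eta\hat G_t^e)}\le e^{4\nu\eta^2}.$$
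By Jensen's inequality, each of
$$\max_e\sum_t\psi(\eta\hat G_t^e)\qquad\text{and}\qquad\max_e\sum_t\big(\eta G_t^e-\psi(\eta\hat G_t^e)\big)$$
has expectation at most $\ln|\mathcal E|+4\nu\eta^2T$. Adding them gives $\mathbb E\max_e\sum_tG_t^e\le8\sqrt{\nu T\ln|\mathcal E|}$. Finally, for every $e$,
$$G_t^e\ge\|h_t^e-g_t\|_\infty-\|h_t^e-h_t\|_\infty\ge\|h_t-g_t\|_\infty-2\|h_t^e-h_t\|_\infty.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 5 to copy $j$. We have $\nu_j=O(Lm_j)$ and $\ln|\mathcal E_j\times\mathcal E_{j+1}|=O(L^3\gamma/m_j)$. The capacity cancels, so the first term is $O(L^2\sqrt{\gamma T})$.

For the second term, note that $\|h^{(j)}_t\|_\infty\le\sqrt{\nu_j}$, so clipping only helps. Use Lemma 4 in bands $j$ and $j+1$, replacing it by (3) in band $J$. By (9), $\sum_t\sigma_t\le2\sqrt{\gamma T}$. The best pair therefore has total error $O(\tau\alpha\sqrt{\gamma T})$, except on an event of probability at most $12/T$. That event contributes $O(\sqrt{\nu_j})=O(\sqrt{L\gamma})$.

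Now sum over the $J\le2L$ copies, using (7) and (3). The theorem follows because $\tau=32L^2$ and $\alpha^2=O(L+\ln M)$. ∎

**Proof of Corollary 1.** (a) Round contexts and actions to grids of size polynomial in $T$, so that features move by at most $T^{-2}$. Give the algorithm the rewards $(r_t+\xi_t)/\sqrt2$, where the $\xi_t$ are independent standard Gaussians. This run is within total variation $1/T$ of the run in which the algorithm's inputs are shifted to have means $f/\sqrt2$ at the rounded points. Theorem 1 applies to the latter, and $\hat R\le2T$ in both.

(b) We use the coupling of Haghtalab, Roughgarden, and Shetty (2021). For each round, draw $\lceil2B\ln T\rceil$ contexts from the base measure in advance, and generate $c_t$ from them by rejection sampling. The probability that this ever fails is at most $1/T$. Condition on the draws and apply Theorem 1 with $M=T\lceil2B\ln T\rceil$. ∎

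**Proof of Corollary 2.** Let $q=\min\{1,(\Gamma/(G^2T))^{1/3}\}$, and run KernelSketch with horizon $T'=\min\{T,\lceil2qT+\ln T\rceil\}$. After seeing $c_t$, with probability $q$ play its sampled action and update it. Otherwise play its recommendation and leave its state unchanged.

The horizon is exceeded with probability at most $1/T$. The coin is tossed after the context is chosen, so the expected regret of all recommendations is $1/q$ times that of the recommendations in updated rounds. Thus
$$\mathbb ER(T)\le GqT+\tilde O\big(\sqrt{T'\Gamma}/q\big)+2,$$
which gives the claim. ∎

### 4.1 Relationship with Unrestricted Contexts

We now show that the dependence on $M$ is optimal. From here on the kernel is linear and the noise is standard Gaussian.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $h$ be powers of two with $C\ln d\le h\le c\sqrt{d/\ln d}$, and let $T\ge d^2$. There is a problem in $\mathbb R^d$ with $d$ actions and $M=2^h$ contexts on which every learner has $\mathbb E\hat R(T)\ge c\sqrt{dTh}$ for some $\theta^*$ and some adversary.*

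Jin (2026) gives the upper bound $\tilde O(d^{3/4}\sqrt T)$ for all $M$. So for $N=d$, $T\ge d^2$ and $\ln M\ge2C\ln d$, the minimax recommendation regret is $\sqrt{dT\min\{\ln M,\sqrt d\}}$ up to logarithms of $d$ and $T$.

**Proof.** *Features.* Divide the coordinates into $h$ equal blocks. Let the columns of $B_a\in\mathbb R^{d\times h}$ be the normalised restrictions of row $a$ of a Hadamard matrix to these blocks. Then $B_a^\intercal B_a=I$. For uniform $\iota\in[d]$ and fixed $y\in\mathbb R^h$,
$$\mathbb EB_\iota B_\iota^\intercal=\tfrac hdI,\qquad\mathbb EB_\iota yy^\intercal B_\iota^\intercal\preceq\tfrac hd\|y\|_\infty^2I.\tag{12}$$
The contexts are sign vectors $\varsigma\in\{\pm1\}^h$, and $\phi(\varsigma,a)=B_a\varsigma/\sqrt h$.

*Adversary.* Draw $\theta\sim\mathcal N(0,s^2I)$ with $s^2=d/(16T)$. There are $d/(2h)$ phases of length $n=\lfloor2hT/d\rfloor$. At the start of a phase, let $\mathcal N(\mu,\Sigma)$ be the law of $\theta$ given the past, which includes the earlier values of $\iota$ and $y$. The adversary draws a uniform $\iota$ and sets
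$$y=\frac{B_\iota^\intercal(\theta-\mu)}{\sqrt2s}+\xi,\qquad\xi\sim\mathcal N\Big(0,\ I-\frac{B_\iota^\intercal\Sigma B_\iota}{2s^2}\Big).$$
It shows the context $\operatorname{sign}(y)$ throughout the phase. Write $x_a$ for the resulting features.

The vector $y$ is standard Gaussian and independent of $\iota$ and the past. The posterior remains Gaussian, with $\Sigma\preceq s^2I$. Each phase adds at most $h/s^2+n$ to $\operatorname{tr}\Sigma^{-1}$. Hence $\operatorname{tr}\Sigma^{-1}\le2d/s^2$, and so $\operatorname{tr}\Sigma\ge ds^2/2$.

*The gap.* Put $g=\Sigma B_\iota y/(\sqrt2s)$. Then $y$ is independent of $\theta-g$, $\iota$ and the past jointly. By (12),
$$\mathbb Ex_\iota^\intercal\theta=\mathbb Ex_\iota^\intercal g=\frac{\sqrt h\,\mathbb E\operatorname{tr}\Sigma}{\sqrt\pi\,sd}\ge\frac{s\sqrt h}4.$$
Let $g'$ be formed from an independent copy of $y$. Then $\theta-g+g'$ is $\mathcal N(0,s^2I)$ and independent of $y$. By Jensen's inequality, $\mathbb E\max_ax_a^\intercal(\theta-g)\le s\sqrt{2\ln d}$. It remains to bound $\mathbb EX$, where $X=x_{\hat a_t}^\intercal g$.

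*Indistinguishability.* Fix the past. Let $P$ be the law of $\iota$, $y$ and the interaction during the phase. Let $P_0$ be their law when $y$ is instead drawn independently of $(\theta,\iota)$. Under $P_0$, the index $\iota$ is independent of everything else. Let $\mathcal N(\mu',\Sigma')$ be the final posterior under $P_0$. Then $\mathbb E_0[\mu'\mid y]=\mu$, and
$$\mathbb E_0\|\mu'-\mu\|^2=\mathbb E_0\operatorname{tr}(\Sigma-\Sigma'),\qquad\operatorname{tr}(\Sigma-\Sigma')\le ns^4.$$
By Bayes' rule, $dP/dP_0$ is the ratio at $y$ of the densities of $\mathcal N(v,I-A)$ and $\mathcal N(0,I)$, where
$$v=\frac{B_\iota^\intercal(\mu'-\mu)}{\sqrt2s},\qquad A=\frac{B_\iota^\intercal(\Sigma-\Sigma')B_\iota}{2s^2}\preceq\tfrac12I.$$
Using $(I-A)^{-1}\preceq I+2A$ and then (12),
$$\mathrm{KL}(P_0\|P)\le\mathbb E_0\big[\tfrac32\|v\|^2-y^\intercal v+2y^\intercal Ay\big]\le\frac{hns^2}d\big(\tfrac34+\mathbb E\|y\|_\infty^2\big)=O\Big(\frac{h^2\ln d}d\Big).$$

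By (12) again, $\mathbb E_0X^2\le s^2h\,\mathbb E\|y\|_\infty^2/(2d)\le s^2$. Under both laws, $\mathbb EX^2\le\mathbb E\|g\|^2\le s^2h/2$. Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP_0})^2\le\mathrm{KL}$ now give
$$\mathbb EX\le s+s\sqrt{2h\,\mathrm{KL}(P_0\|P)}.$$

For suitable $c$ and $C$, each round of a phase therefore has expected regret at least $s\sqrt h/8$. The phases cover at least $T/2$ rounds. The event $\|\theta\|>1$ implies $\|\theta\|^2>16ds^2$, so it contributes only $O(Ts\sqrt d\,e^{-d})$. Hence some $\theta^*$ in the unit ball has regret $\Omega(Ts\sqrt h)$. ∎

### 4.2 Relationship with Finite Domains

Theorem 1 counts contexts, that is, whole menus of feature vectors. Counting the individual vectors would not suffice.

**Theorem 3** *There is an absolute $c>0$ such that, for infinitely many $d$, some set $\mathcal X$ of at most $d^3$ vectors in the unit ball of $\mathbb R^d$ has the following property. If the adversary may present any list of $d/2$ vectors from $\mathcal X$ in each round, and $T\ge d^2$, then every learner has $\mathbb E\hat R(T)\ge cd^{2/3}\sqrt T$ for some $\theta^*$ and some adversary.*

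**Proof.** *Parameter.* Let $D$ be a large power of four, $k=\lfloor c_0\sqrt D\rfloor$ for a small constant $c_0$, $N=kD$ and $d=2N$. The space $\mathbb R^D$ has $D/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm D^{-1/2}$ (Cameron & Seidel, 1973). Let $u_1,\dots,u_N$ list $k$ of these bases.

Put $s^2=N/(64T)$ and $\epsilon=s\sqrt k$. The parameter has $N$ independent coordinates $\vartheta_i\sim\mathcal N(0,s^2)$. It also has $k$ blocks of dimension $D$, each equal to $\epsilon u_\iota$ for its own uniform index $\iota$. Each block is used in one phase of length $\lfloor T/k\rfloor$.

*Adversary.* At the start of a phase, the $\vartheta_i$ are independent with laws $\mathcal N(\mu_i,s_i^2)$ given the past, which includes earlier indices and messages. Call $i$ *good* if $s_i^2\ge s^2/2$. For good $i$, put $v_i=\epsilon\,u_i^\intercal u_\iota\mathbf 1\{i\ne\iota\}$ and draw the message
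$$y_i=v_i(\vartheta_i-\mu_i)/s_i^2+\mathcal N(0,1-v_i^2/s_i^2).$$
These are independent standard Gaussians, independent of $\iota$. Let $\bar y_i$ be $y_i$ rounded to a multiple of $1/N$.

Action $i$ is *active* if it is good and $1\le|y_i|\le2$. Its feature then has $u_i$ in the current block and $-1/\bar y_i$ in coordinate $i$. Inactive actions have feature zero. This uses at most $d^3$ vectors.

All the messages together add at most $8k^2/(Ds^2)\le1/(2s^2)$ to each precision $s_i^{-2}$. The rewards add at most $T$ to the sum of the precisions. So at most $N/32$ coordinates ever cease to be good, and $\iota$ is active with probability at least $1/4$.

*Indistinguishability.* An active action has mean
$$\epsilon\mathbf 1\{i=\iota\}-\xi_i/\bar y_i,\qquad\xi_i:=\vartheta_i-v_i\bar y_i.$$
Given $\iota$ and $y$, the $\xi_i$ are independent with laws $\mathcal N(\mu_i+v_i(y_i-\bar y_i),\,s_i^2-v_i^2)$. We make two changes.

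First, replace these laws by $\mathcal N(\mu_i,s_i^2-\epsilon^2/D)$. The variances differ only for the $D$ indices in the basis containing $u_\iota$. The total divergence is therefore $O\big(k/(DN)+D(k/D)^2\big)=O(c_0^2)$.

Second, delete the term $\epsilon\mathbf 1\{i=\iota\}$. The interaction is now independent of $\iota$. Its divergence from the previous law is at most $T\epsilon^2/(2kN)=1/128$.

By Pinsker's inequality, in each round of the phase the probability that $\iota$ is active and not recommended is at least
$$\tfrac14-\tfrac1N-\tfrac1{16}-O(c_0)\ge\tfrac18.$$
The expected regret of the round is thus at least
$$\epsilon/8-\epsilon/\sqrt D-2\,\mathbb E\|\vartheta\|_\infty\ge\epsilon/16$$
for large $D$, since $\mathbb E\|\vartheta\|_\infty\le s\sqrt{2\ln(2N)}$.

Finally, divide the features by $\sqrt2$ and multiply the parameter by $\sqrt2$. As in Theorem 2, parameters outside the unit ball contribute only $O(Ts\sqrt N\,e^{-N})$. The regret is $\Omega(T\epsilon)=\Omega(\sqrt{kNT})$, and $k=\Theta(d^{1/3})$. ∎

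## 5 Conclusion

When sampling and recommending are separate, the square-root dependence on the effective dimension survives adaptive contexts for every kernel. The price is $\sqrt{\ln M}$ for $M$ possible contexts, and this price is necessary. On cubes with Hölder kernels it is only logarithmic in $T$. What matters is the number of menus the adversary can present: a small set of feature vectors does not protect the learner.

Two questions remain open. One is whether the ordinary regret obeys the same bound without the second term of Corollary 2. The other is whether the rate can be attained in polynomial time.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS*.

Agarwal, N., Bullins, B., & Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.

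Avner, O., Mannor, S., & Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.

Cameron, P. J., & Seidel, J. J. (1973). Quadratic forms over GF(2). *Indagationes Mathematicae*.

Camilleri, R., Katz-Samuels, J., & Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP*.

Chowdhury, S. R., & Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.

Chu, W., Li, L., Reyzin, L., & Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

Cohen, M. B., Musco, C., & Pachocki, J. (2016). Online row sampling. *APPROX*.

Foster, D. J., & Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Haghtalab, N., Roughgarden, T., & Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

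Hu, H., & Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Krause, A., & Ong, C. S. (2011). Contextual Gaussian process bandit optimization. *NIPS*.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

Ma, C., & Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Neu, G., & Olkhovskaya, J. (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.

Srinivas, N., Krause, A., Kakade, S., & Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.

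Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Vakili, S., Scarlett, J., & Javidi, T. (2021). Open problem: tight online confidence intervals for RKHS elements. *COLT*.

Valko, M., Korda, N., Munos, R., Flaounas, I., & Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.

Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. *AISTATS*.
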